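# Linear convergence of non-convex nested Benders decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-convex nested Benders decomposition (NC-NBD) generates Lagrangian cuts in a binary expansion of the state and projects them back to the state space. Such cuts are much larger to model than reverse-norm or ReLU cuts, and we ask what this expense buys. We show that it buys linear convergence.

We consider deterministic $T$-stage mixed-integer nonlinear programs with $n$ state variables, a known exact penalty parameter and a unique optimal state trajectory that satisfies a second-order condition. For semialgebraic data, this condition holds for almost all feasible perturbations of the costs and the copy constraints. Using closed-form multipliers built from the *squared* bit weights, a variant of NC-NBD reaches accuracy $\varepsilon$ in the optimal value and the copy constraints with $\mathcal O(\log(1/\varepsilon))$ globally solved single-stage problems. For fixed $n$ and fixed constants in the assumptions, it takes $\mathcal O(T\log T\log(T/\varepsilon))$ iterations.

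In contrast, $\Omega(\varepsilon^{-n/2})$ reverse-norm, sharp augmented Lagrangian or ReLU cuts are needed whenever the value function is strongly concave near a smooth interior optimum. For a quadratic model problem, we determine the least number of projected cuts up to factors depending on $n$. It is one plus the number of digit changes among the first $\frac12\log_2(1/\varepsilon)$ binary digits of the optimal state. Hence, the logarithmic bound is optimal in $\varepsilon$.

**Keywords** Nested Benders decomposition · Mixed-integer nonlinear programming (MINLP) · Binary expansion · Iteration complexity · Cluster problem

**Mathematics Subject Classification** 90C26 · 90C11 · 49M27

## 1 Introduction

We study how many cuts nested Benders decomposition needs for multistage non-convex mixed-integer nonlinear programs (MINLPs), and how this number depends on the shape of the cuts.

Nested Benders decomposition [3] replaces the value function of each stage by a maximum of cuts. Linear cuts suffice for convex problems and, by the work of Zou, Ahmed and Sun [21], for binary states. For general states, the cuts have to be non-convex. Ahmed, Cabral and Freitas Paulo da Costa [1] propose reverse-norm and augmented Lagrangian cuts. Zhang and Sun [20] combine generalized conjugacy cuts with a regularization of the value functions.

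Füllner and Rebennack [8] take a different route in *non-convex nested Benders decomposition* (NC-NBD). They expand each of the $n$ state variables into $K$ bits, generate a linear Lagrangian cut in the lifted space and project it back by maximizing over all fractional representations of the state. In [9], a weighted norm in the lifted space is used to keep these *projected cuts* Lipschitz continuous. Each projected cut is modeled with $\mathcal O(nK)$ binary variables, and the resulting growth of the subproblems is a main drawback reported in [8].

More recently, Deng and Xie [4] introduced ReLU Lagrangian cuts, which are tight at the trial point and need only $n$ binary variables, see also [2]. Yang and Yang [19] lift the state along an adaptive partition. As tightness can be had so cheaply, a natural question arises: *Can the $K$ bits of a projected cut achieve anything that a ReLU or reverse-norm cut cannot?*

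The existing complexity results do not distinguish between these cuts. The bound in [20] is of order $T(T/\varepsilon)^n$ for $T$ stages and accuracy $\varepsilon$, and its dependence on $\varepsilon$ is attained in the worst case. See [11] for convex problems and [13] for random sampling. These analyses rest on tightness and Lipschitz continuity, which are first-order properties.

In spatial branch-and-bound, it is well known that first-order bounds lead to a *cluster* of boxes around a minimizer, while second-order bounds give a logarithmic count [7,10,18]. In the full space, this count is exponential in the total number of variables. For two-stage decomposition methods, second-order bounds are difficult to obtain because the value functions are nonsmooth [12,14]. We are not aware of a logarithmic bound for a nested decomposition method on problems whose stages are all non-convex.

Our starting point is that the pieces of a projected cut have geometrically increasing lengths. If a change of a bit is penalized by its weight, the projected cut is a cone. If it is penalized by the *square* of its weight, the cut imitates a paraboloid on all scales at once. The main contributions are as follows:

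(1) We present a variant of NC-NBD with closed-form multipliers, in which no Lagrangian dual is solved. Given an exact penalty parameter and a second-order condition at a unique optimal state trajectory, it needs $\mathcal O(\log(1/\varepsilon))$ iterations. For fixed $n$ and fixed constants, the bound is $\mathcal O(T\log T\log(T/\varepsilon))$ (Theorem 4.4). The value functions may be discontinuous.

(2) For semialgebraic and, more generally, o-minimal data, these assumptions hold for almost all feasible perturbations of the costs and the copy constraints (Proposition 2.1).

(3) If the value function is strongly concave near a smooth interior optimum, then $\Omega(\varepsilon^{-n/2})$ linear, reverse-norm, sharp augmented Lagrangian or ReLU cuts are needed, however they are selected (Theorem 5.1).

(4) For a quadratic model problem, the least number of projected cuts is governed by the binary digits of the optimal state. It is bounded for dyadic states and of order $\log(1/\varepsilon)$ for almost all states (Theorem 5.2).

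Several ingredients are adapted from earlier work. The paraboloids that we imitate are those of Rockafellar's augmented Lagrangian duality [15]. Our slope update resembles progressive hedging [16], combined with a serious-step test as in bundle methods. Our counting argument is a multiscale version of the saturation arguments in [11,20].

Section 2 states the problem and the assumptions, and Sect. 3 describes the method. We prove its convergence rate in Sect. 4 and the lower bounds in Sect. 5. Section 6 discusses limitations. Longer proofs are given in the appendices.

## 2 Problem formulation

Let $T\ge2$. The decision of stage $t$ is $w_t=(z_t,x_t,y_t)\in M_t$, where $x_t\in[0,1]^n$ is the outgoing state, $z_t\in[0,1]^n$ is the copy of the incoming state and $y_t$ is local. All stage constraints, including integrality and the initial state, are contained in $M_t$. For $w\in\mathcal M:=M_1\times\dots\times M_T$, we set

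$$F(w):=\sum_{t=1}^T f_t(w_t),\qquad x(w):=(x_t)_{t<T},\qquad u(w):=(x_t-z_{t+1})_{t<T}.$$

We consider the problem

$$(\boldsymbol P)\qquad v:=\min\{F(w): w\in\mathcal M,\ u(w)=0\}.$$

Its value functions are $Q_{T+1}\equiv0$ and $Q_t(x):=\min\{f_t(w_t)+Q_{t+1}(x_t): w_t\in M_t,\ z_t=x\}$. They may take the value $+\infty$. Unmarked norms are Euclidean.

**(A1).** The sets $M_t$ are compact, the functions $f_t$ are continuous and $(\boldsymbol P)$ is feasible.

**(A2)** (Exact penalty). We know some $\sigma\ge1$ with $F(w)+(\sigma-1)\|u(w)\|_1\ge v$ for all $w\in\mathcal M$.

Exact penalization is also assumed in [8,20]. An *$\varepsilon$-solution* is a point $\bar w\in\mathcal M$ together with a lower bound $\underline v\le v$ such that

$$F(\bar w)+\sigma\|u(\bar w)\|_1\le\underline v+\varepsilon .$$

By **(A2)**, this implies $\underline v\ge v-\varepsilon$, $F(\bar w)\le v+\varepsilon$ and $\|u(\bar w)\|_1\le\varepsilon$. The stage constraints hold exactly, while the copy constraints hold up to $\varepsilon$.

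Let $x^*$ be an optimal state trajectory and $\Pi:=[-\sigma,\sigma]^{n(T-1)}$. For a trajectory $\bar x=(\bar x_t)_{t<T}$, define

$$d(w,\bar x)^2:=\sum_{t<T}\big(\|x_t-\bar x_t\|^2+\|z_{t+1}-\bar x_t\|^2\big),\qquad r(w):=d(w,x^*).$$

From $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, we obtain, with $s:=\|\bar x-x^*\|$,

$$\|u(w)\|^2\le2d(w,\bar x)^2,\qquad d(w,\bar x)^2\le2r(w)^2+4s^2,\qquad s^2\le r(w)^2+d(w,\bar x)^2. \tag{1}$$

**(A3)** (Second-order condition). There exist a nonempty closed set $\Lambda\subseteq\Pi$ and constants $0<\mu\le L$ and $0<\kappa\le1$ such that

(a) for all $q\in\Lambda$ and $w\in\mathcal M$,
$$F(w)+q^\top u(w)+L\|u(w)\|^2\ge v+\mu\, r(w)^2;$$

(b) for all $p\in\Pi$ and $\theta\ge L$,
$$\min_{w\in\mathcal M}\big\{F(w)+p^\top u(w)+\theta\, r(w)^2\big\}\le v-\frac{\kappa}{\theta}\operatorname{dist}(p,\Lambda)^2 .$$

Part (a) says that $\Lambda$ consists of augmented Lagrange multipliers [15] with quadratic growth. It implies that $x^*$ is unique. Part (b) is an error bound for these multipliers. Neither $x^*$ nor $\Lambda$ is known to the algorithm.

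Second-order conditions are generic in nonlinear and semialgebraic optimization [6,17], and the same is true here. We call a state component *discrete* if both it and its copy take finitely many values on $\mathcal M$. We split $u=(u^c,u^d)$ into continuous and discrete components and define

$$\Phi(\zeta,e):=\min\{F(w)+\zeta^\top x(w): w\in\mathcal M,\ u^c(w)=e,\ u^d(w)=0\}.$$

After shifting the copies by $e$ and rescaling the box, this perturbed problem again has the form $(\boldsymbol P)$.

**Proposition 2.1** *Let **(A1)** hold.*

(a) *If $\Phi$ is finite and twice continuously differentiable near $(0,0)$, then **(A2)** and **(A3)** hold for every sufficiently large $\sigma$.*

(b) *Let all $M_t$ and $f_t$ be definable in one o-minimal structure. Then, for almost all $(\zeta,e)$ for which the perturbed problem is feasible, it satisfies **(A2)** and **(A3)** for every sufficiently large $\sigma$.*

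*Proof* See Appendix A. □

Part (b) covers models built from polynomials, absolute values, exponentials and sine functions on bounded intervals. It requires no constraint qualification. It is informative whenever the feasible shifts $e$ form a set of positive measure.

## 3 Nested Benders decomposition with squared bit weights

### 3.1 Cut projection

As in [8], the bit weights for precision $K$ are $b_k:=2^{k-1}/(2^K-1)$, $k=1,\dots,K$. For $\lambda\in[0,1]^{n\times K}$, we write $(B\lambda)_j:=\sum_k b_k\lambda_{jk}$. A *projected cut* is a function

$$\phi(x)=c+\max\{\pi^\top\lambda: B\lambda=x,\ \lambda\in[0,1]^{n\times K}\}. \tag{2}$$

A *grid point* is a number $\sum_k b_k\lambda_k$ with $\lambda\in\{0,1\}^K$. It has the periodic binary expansion $0.\overline{\lambda_K\cdots\lambda_1}$. Two digit sequences are *comparable* if one is at most the other in every position. A *chain* is a set of pairwise comparable sequences. Thus, a maximal chain of grid points leads from $0$ to $1$ by switching on one bit at a time.

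**Lemma 3.1** *The projected cuts of precision $K$ are exactly the functions $\sum_j\phi_j(x_j)$ in which each $\phi_j$ is concave, and affine between consecutive points of some maximal chain of grid points.*

*Proof* Problem (2) splits into $n$ continuous knapsack problems. Each is solved by raising the variables $\lambda_{jk}$ from 0 to 1 in order of non-increasing $\pi_{jk}/b_k$. Conversely, given $\phi_j$, choose $\pi_{jk}$ as $b_k$ times the slope of the piece along which bit $k$ is switched on. □

### 3.2 Closed-form multipliers

For numbers in $[0,1]$, we use the terminating binary expansion where there is a choice, except that $1=0.\overline1$. A *dyadic cube* of side $2^{-m}$ consists of the points sharing their first $m$ digits in every coordinate.

Given a trial point $x$, let $\hat\lambda_{jK},\dots,\hat\lambda_{j1}$ be the first $K$ digits of $x_j$. We call $a:=B\hat\lambda$ the *anchor* of $x$. It satisfies $\|x-a\|_\infty\le2^{-K}$. For a slope $p\in\mathbb R^n$ and a parameter $\rho>0$, we choose

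$$\pi_{jk}:=b_kp_j+3\rho\, b_k^2\,(2\hat\lambda_{jk}-1). \tag{3}$$

We have $|\lambda_{jk}-\hat\lambda_{jk}|=\hat\lambda_{jk}-(2\hat\lambda_{jk}-1)\lambda_{jk}$. Hence, up to a constant, (2) equals $p^\top x-\rho\,\psi_a(x)$ with

$$\psi_a(x):=\min\Big\{3\sum_{j,k}b_k^2\,|\lambda_{jk}-\hat\lambda_{jk}| : B\lambda=x,\ \lambda\in[0,1]^{n\times K}\Big\}.$$

With $b_k$ in place of $3b_k^2$, we would obtain $\|x-a\|_1$, and thus a reverse-norm cut. The squared weights give the following two estimates.

**Lemma 3.2** *Let $a$ be the anchor of $x$.*

(a) *For all $x'\in[0,1]^n$, we have $\psi_a(x')\ge\|x'-a\|^2$.*

(b) *If $x'$ and $x$ lie in a common dyadic cube of side $h=2^{-m}$ with $0\le2m\le K$, then $\psi_a(x')\le6nh^2$.*

*Proof* By separability, we may assume $n=1$.

(a) Let $B\lambda=x'$ and $\theta_k:=|\lambda_k-\hat\lambda_k|\in[0,1]$. Since $\sum_{l<k}b_l<b_k$,

$$|x'-a|^2\le\Big(\sum_k b_k\theta_k\Big)^2=\sum_k b_k\theta_k\Big(b_k\theta_k+2\sum_{l<k}b_l\theta_l\Big)\le3\sum_k b_k^2\theta_k .$$

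(b) The bits $\lambda'$ of the anchor $a'$ of $x'$ agree with $\hat\lambda$ in the top $m$ positions. Their objective value is therefore at most $3(\sum_{k\le K-m}b_k)^2\le3h^2$. We move from $\lambda'$ to a representation of $x'$ by only raising, or only lowering, components. As $b_k\le1$, this costs at most $3|x'-a'|\le3\cdot2^{-K}\le3h^2$. □

### 3.3 The algorithm

Given an under-approximation $\mathfrak Q_{t+1}$ of $Q_{t+1}$, we consider the subproblem

$$(\boldsymbol L_t(p,a,\mathfrak Q_{t+1}))\qquad \min_{w_t\in M_t}\ f_t(w_t)+\mathfrak Q_{t+1}(x_t)-p^\top z_t+\rho\,\psi_a(z_t).$$

Up to a constant, this is one evaluation of the lifted Lagrangian function of [8] at the multiplier (3). The term $\psi_a$ adds only continuous variables and linear constraints. If $c$ is the optimal value, then

$$c+p^\top x-\rho\,\psi_a(x)\le Q_t(x)\quad\text{for all }x\in[0,1]^n, \tag{4}$$

as can be seen by restricting the minimization to $z_t=x$.

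Like [20], we assume that single-stage problems are solved to global optimality, so the piecewise linear outer loop of [8] is not used.

**Algorithm 1** NC-NBD with squared bit weights

*Input:* $\varepsilon,\sigma,\tau,\rho>0$, precision $K$ and constants $\mathfrak Q^1_t\le Q_t$. Set $p^1:=0\in\Pi$, $S_t:=\emptyset$ and $\mathfrak Q^i_{T+1}\equiv0$.

For $i=1,2,\dots$:

1. **Forward pass.** Let $w_1^i$ minimize $f_1(w_1)+\mathfrak Q_2^i(x_1)$ over $M_1$, with optimal value $\underline v^i$. For $t=2,\dots,T$, let $a^i_{t-1}$ be the anchor of $x^i_{t-1}$ and let $w^i_t$ solve $(\boldsymbol L_t(p^i_{t-1},a^i_{t-1},\mathfrak Q^i_{t+1}))$. Add each $w_t^i$ to $S_t$.

2. **Backward pass.** For $t=T,\dots,2$, solve $(\boldsymbol L_t(p^i_{t-1},a^i_{t-1},\mathfrak Q^{i+1}_{t+1}))$. Let $\mathfrak Q_t^{i+1}$ be the maximum of $\mathfrak Q_t^i$ and the resulting cut (4).

3. **Incumbent.** Let $\bar w^i$ minimize
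$$G^i(w):=F(w)+(p^i)^\top u(w)+\tfrac\rho4\|u(w)\|^2$$
over $S_1\times\dots\times S_T$. If $F(\bar w^i)+\sigma\|u(\bar w^i)\|_1\le\underline v^i+\varepsilon$, return $\bar w^i$ and $\underline v^i$.

4. **Slope update.** With $\bar x^i:=x(\bar w^i)$, compute a minimizer $\hat w^i$ of
$$\Theta^i:=\min_{w\in\mathcal M}\ F(w)+(p^i)^\top u(w)+2\tau\, d(w,\bar x^i)^2 .$$
If $\Theta^i\le\underline v^i$, let $p^{i+1}$ be the projection of $p^i+\tau u(\hat w^i)$ onto $\Pi$ (*serious step*). Otherwise, set $p^{i+1}:=p^i$.

Step 3 is a shortest path computation on stored points. Step 4 splits into $T$ independent single-stage problems without cuts. Thus, one iteration solves at most $3T$ single-stage problems.

By (4), we have $\mathfrak Q_t^i\le Q_t$ and $\underline v^i\le v$ for any choice of $\tau,\rho,K$. Any output is therefore an $\varepsilon$-solution.

## 4 Convergence results

Throughout this section, **(A1)**–**(A3)** hold. We define

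$$J:=\Big\lceil\log_2\frac{\mu+2\sigma\sqrt{nT}}{\min\{\varepsilon,\mu\}}\Big\rceil$$

and require

$$\tau\ge3L,\qquad \rho\ge10^5\frac{\tau^3}{(\kappa\mu)^2},\qquad K\ge2J+13+\log_2\frac{nT\rho}{\mu}. \tag{5}$$

The numerical constants are not optimized. We first analyze the slopes and then the cuts.

### 4.1 Convergence of the slopes

Let $\delta_i:=\operatorname{dist}(p^i,\Lambda)$ and $\gamma:=\kappa\mu/(16\tau)$.

**Lemma 4.1**

(a) *We have $\Theta^i\le v-\kappa\delta_i^2/(4\tau)+8\tau\|\bar x^i-x^*\|^2$.*

(b) *In a serious step, $\|p^{i+1}-q\|^2\le\|p^i-q\|^2-\gamma\delta_i^2$ for all $q\in\Lambda$. In particular, $\delta_{i+1}^2\le(1-\gamma)\delta_i^2$.*

(c) *Let $i'\le i$, and let each block $\tilde p_t$ of a vector $\tilde p$ be the block $p^k_t$ for some $k=k(t)\in[i',i]$. Then $\|\tilde p-p^i\|^2\le4\delta_{i'}^2/\gamma$.*

*Proof* See Appendix B. □

The bound in (c) does not grow with $T$, even though each stage may use a different slope vector.

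### 4.2 Convergence of the bounds

The following objects are used only in the analysis. Set $\Delta:=6\tau/\sqrt\kappa$ and $g:=\lceil\frac12\log_2T\rceil$. Let $m$ be the least integer with $4^m\ge384n\rho/\mu$. From (5), we obtain

$$\frac{4\Delta^2}{\gamma\rho}\le\frac\mu{32},\qquad 12n\rho\,4^{-m}\le\frac\mu{32},\qquad L\le\frac\rho8,\qquad 2(J+g+m)\le K. \tag{6}$$

The *phase* $\nu_i$ of iteration $i$ is the largest integer $\nu\le J$ with $\delta_i\le\Delta2^{-\nu}$. We have $\delta_1\le\sigma\sqrt{nT}\le2^J\mu\le2^J\Delta$. By Lemma 4.1, the phases are therefore non-decreasing and lie in $[-J,J]$.

For $t<T$, let $\ell$ be the largest integer with

$$\ell\le\nu_i+g\qquad\text{and}\qquad\|x_t^i-x_t^*\|_\infty\le2^{-\ell}.$$

Let $C$ be the dyadic cube of side $\min\{1,2^{-\ell-m}\}$ containing $x_t^i$. The *label* of the pair $(i,t)$ is $(\ell,\min\{\ell,\nu_i\},C)$. Points far from $x_t^*$ thus have large cubes and labels that persist in later phases.

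We call every pair $(i,T)$ *linked*. For $t<T$, the pair $(i,t)$ is *linked* if there is some $i'<i$ such that $(i',t+1)$ is linked and $(i',t)$ has the same label as $(i,t)$. Iteration $i$ is *linked* if $(i,1)$ is.

**Lemma 4.2** *At most $(T-1)(2J+1)(g+1)(2^{m+1}+1)^n$ iterations are not linked.*

*Proof* If iteration $i$ is not linked, take the largest $t$ for which $(i,t)$ is not linked. Then $t<T$ and $(i,t+1)$ is linked. We charge $i$ to $t$ and the label of $(i,t)$. No two iterations $i'<i$ receive the same charge, since otherwise $(i,t)$ would be linked.

It remains to count labels. The second entry lies in $[-J,J]$, and $\ell$ exceeds it by an integer in $[0,g]$. For given $t$ and $\ell$, the cube $C$ meets the $\infty$-norm ball of radius $2^{-\ell}$ around $x_t^*$. At most $(2^{m+1}+1)^n$ cubes do so. □

In a linked iteration, stored solutions from different iterations can be joined to an almost optimal trajectory. This yields the key estimate.

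**Lemma 4.3** *Let iteration $i$ be linked and $R:=2^{-\nu_i}$. Then*

$$v-\underline v^i\le\frac\mu8R^2,\qquad G^i(\bar w^i)\le\underline v^i+\frac{3\mu}{16}R^2,\qquad r(\bar w^i)\le\frac R2 .$$

*Proof* See Appendix C. □

We can now prove the main result.

**Theorem 4.4** *Under **(A1)**–**(A3)** and (5), Algorithm 1 returns an $\varepsilon$-solution after at most*

$$3J\,T\log_2(4T)\,\Big(80\sqrt{n\rho/\mu}\Big)^n$$

*iterations.*

*Proof* Consider a linked iteration $i$, and let $R:=2^{-\nu_i}$.

First, let $\nu_i=J$, so that $R\le1$. By (1) and Lemma 4.3, $\|u(\bar w^i)\|_1\le\sqrt{2nT}\,r(\bar w^i)\le\sqrt{nT}R$. Since $p^i\in\Pi$,

$$F(\bar w^i)+\sigma\|u(\bar w^i)\|_1\le G^i(\bar w^i)+2\sigma\|u(\bar w^i)\|_1\le\underline v^i+(\mu+2\sigma\sqrt{nT})R\le\underline v^i+\varepsilon .$$

Hence, the algorithm stops.

Second, let $\nu_i<J$, so that $\delta_i>\Delta R/2$. As $\|\bar x^i-x^*\|\le r(\bar w^i)$, Lemmas 4.1 (a) and 4.3 give

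$$\Theta^i\le v-\frac{\kappa\Delta^2R^2}{16\tau}+2\tau R^2=v-\frac\tau4R^2\le v-\frac\mu8R^2\le\underline v^i .$$

Hence, unless the algorithm stops, it takes a serious step.

Each such step multiplies $\delta_i^2$ by at most $1-\gamma$. Moreover, $\delta_1\le\Delta2^J$, and $\delta_i>\Delta2^{-J}$ as long as $\nu_i<J$. Using $1/\gamma\ge48$ and (5), the number of linked iterations is therefore at most

$$2+\frac{J\ln16}{\gamma}\le\frac{3J}\gamma\le J\sqrt{\rho/\mu}.$$

We add the bound of Lemma 4.2. The assertion follows from $2J+1\le3J$, $g+1\le\log_2(4T)$ and $2^{m+1}+1\le80\sqrt{n\rho/\mu}$. □

For fixed $n,\sigma,\mu,L,\kappa$ and the smallest admissible $\tau$ and $\rho$, the bound is $\mathcal O(T\log T\log(T/\varepsilon))$. For a fixed instance and the smallest admissible $K$, the cuts of each stage need $\mathcal O(\log^2(1/\varepsilon))$ binary variables in total, using the representation of [8].

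The constants in **(A3)** do not have to be known.

**Corollary 4.5** *Let **(A1)**–**(A3)** hold, $\varepsilon\le\frac12$ and $E:=\lceil\log_2(1/\varepsilon)\rceil$. For $s=1,2,\dots$, run Algorithm 1 with $\tau=2^s$, $\rho=16^s$ and $K=8sE$ for at most $8^{sn}E$ iterations. For a fixed instance, this yields an $\varepsilon$-solution after $\mathcal O(\log(1/\varepsilon))$ single-stage problems.*

*Proof* We have $J\le E+\mathcal O(1)$ and $K\ge2E+6s$, and the bound of Theorem 4.4 is $\mathcal O(4^{sn}E)$. Hence, for some $s$ independent of $\varepsilon$, condition (5) holds and the iteration limit suffices. □

## 5 Lower bounds on the number of cuts

Let $C_1(x):=\min\{f_1(w_1): w_1\in M_1,\ x_1=x\}$. An *$\varepsilon$-certificate* is a finite family $\mathcal F$ of functions $\phi\le Q_2$ such that

$$C_1(x)+\max_{\phi\in\mathcal F}\phi(x)\ge v-\varepsilon\qquad\text{for all }x\in[0,1]^n .$$

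Any nested Benders method whose first-stage lower bound reaches $v-\varepsilon$ has constructed such a family. We count a constant initial bound as one cut.

### 5.1 Conic cuts

We call a cut *conic* if it is affine along every ray issuing from some point, its *apex*. This includes linear cuts, reverse-norm cuts, augmented Lagrangian cuts with any norm as penalty [1,20] and ReLU Lagrangian cuts [2,4]. It does not include the partition-based cuts of [19] or cuts with a quadratic penalty.

**Theorem 5.1** *Let $\alpha,\eta,\varrho>0$, and let the ball of radius $2\varrho$ around $x_1^*$ lie in $[0,1]^n$. Suppose that, on this ball, $Q_2+\alpha\|\cdot\|^2$ is finite and concave, and*

$$C_1(x)+Q_2(x)\le v+\eta\|x-x_1^*\|^2 .$$

*Then, for $\varepsilon<\varrho^2\min\{\eta,\alpha/2\}$, every $\varepsilon$-certificate of conic cuts has at least*

$$\Big(\frac{\alpha\varrho}{2\sqrt{\eta\varepsilon}}\Big)^n$$

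*members.*

*Proof* Let $\|x-x_1^*\|\le\sqrt{\varepsilon/\eta}$, which is less than $\varrho$. Some cut $\phi$ of the certificate satisfies $Q_2(x)-\phi(x)\le2\varepsilon$. Let $a$ be its apex and suppose $x\ne a$. Set $e:=(x-a)/\|x-a\|$ and $s_0:=\min\{\|x-a\|,\varrho\}$.

On $[-s_0,\varrho]$, the function $h(s):=(Q_2-\phi)(x+se)$ is nonnegative, and $h(s)+\alpha s^2$ is concave. Therefore,

$$2\varepsilon\ge h(0)\ge\frac{\varrho}{s_0+\varrho}\,\alpha s_0^2+\frac{s_0}{s_0+\varrho}\,\alpha\varrho^2=\alpha s_0\varrho .$$

As $2\varepsilon<\alpha\varrho^2$, it follows that $\|x-a\|\le2\varepsilon/(\alpha\varrho)$. So the balls of this radius around the apexes cover a ball of radius $\sqrt{\varepsilon/\eta}$. Comparing volumes proves the claim. □

The hypotheses hold if $x_1^*$ is interior, $C_1$ and $Q_2$ are twice continuously differentiable near it, and $\nabla^2Q_2(x_1^*)$ is negative definite.

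### 5.2 Projected cuts

For $\xi\in(0,1)^n$, consider the two-stage problem

$$(\boldsymbol P_\xi)\qquad\min\big\{\tfrac{11}{10}\|x_1-\xi\|^2-\|z_2-\xi\|^2 : x_1,z_2\in[0,1]^n,\ z_2=x_1\big\}.$$

Here, $v=0$, $x^*=\xi$ and $Q_2(x)=-\|x-\xi\|^2$. The function $\Phi$ is quadratic near the origin, so Proposition 2.1 and Theorem 4.4 apply. Theorem 5.1 applies with $\alpha=1$ and $\eta=\frac1{10}$. Thus, on this problem, Algorithm 1 needs $\mathcal O(\log(1/\varepsilon))$ cuts, while every method based on conic cuts needs $\Omega(\varepsilon^{-n/2})$.

Let $N(\xi,\varepsilon)$ be the least size of an $\varepsilon$-certificate of projected cuts for $(\boldsymbol P_\xi)$. The multipliers are arbitrary, and each cut may have its own precision. For $\varepsilon\le\frac14$, set $k^*:=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$. Let $A(\xi,\varepsilon)$ be the number of positions $k\le k^*$ such that, in some coordinate of $\xi$, digit $k$ differs from digit $k+1$.

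**Theorem 5.2** *There is a constant $c_n$, depending only on $n$, such that for all $\xi\in(0,1)^n$ and $0<\varepsilon\le\frac14$,*

$$\max\Big\{1,\ \frac{A(\xi,\varepsilon)}{2n}-2\Big\}\le N(\xi,\varepsilon)\le c_n\big(1+A(\xi,\varepsilon)\big).$$

*Proof* See Appendix D. □

If all coordinates of $\xi$ are dyadic rationals, then a number of cuts independent of $\varepsilon$ suffices, with a precision that grows as $\varepsilon\to0$. For $\xi=(\frac13,\dots,\frac13)$, we have $A=k^*$. For almost all $\xi$, the strong law of large numbers gives $A/k^*\to1-2^{-n}$.

In the last two cases, $N(\xi,\varepsilon)=\Theta(\log(1/\varepsilon))$. Hence, the dependence on $\varepsilon$ in Theorem 4.4 is optimal among methods that add a bounded number of projected cuts per iteration.

## 6 Conclusion

The binary expansion in NC-NBD can do more than make cuts tight. With squared bit weights, a projected cut is accurate to second order on every dyadic scale above the square root of its grid width. Under **(A1)**–**(A3)**, this gives linear convergence without solving Lagrangian duals. On problems such as $(\boldsymbol P_\xi)$, the number of cuts is exponentially smaller than for any selection of reverse-norm or ReLU cuts.

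The results have limits. The iteration bound is exponential in $n$ and has large constants, and $\mu,L,\kappa$ may depend on $T$ in a given application. We count globally solved single-stage problems rather than running time, and we report no computations. The copy constraints are met only up to $\varepsilon$. Problems with several optimal state trajectories and stochastic problems are not covered.

## A Proof of Proposition 2.1

*Proof* (a) Set $x^*:=\nabla_\zeta\Phi(0,0)$ and $q^c:=-\nabla_e\Phi(0,0)$, and let $q^0:=(q^c,0)$. There are $C\ge1$ and $\varrho>0$ such that

$$|\Phi(\zeta,e)-v-\zeta^\top x^*+(q^c)^\top e|\le C(\|\zeta\|^2+\|e\|^2)\qquad\text{for }\|\zeta\|,\|e\|\le\varrho. \tag{7}$$

Choose $0<\alpha\le1/(2C)$ such that $\alpha\|x(w)-x^*\|\le\varrho$ on $\mathcal M$.

Let $w$ satisfy $u^d=0$ and $\|u\|\le\varrho$, and put $\zeta:=-\alpha(x(w)-x^*)$. From $F(w)+\zeta^\top x(w)\ge\Phi(\zeta,u^c)$ and (7), we obtain

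$$F(w)+(q^0)^\top u+C\|u\|^2\ge v+\tfrac\alpha2\|x(w)-x^*\|^2 .$$

In particular, $x^*$ is the optimal state trajectory. Since $r(w)^2\le3\|x(w)-x^*\|^2+2\|u\|^2$, the inequality in **(A3)** (a) holds for these $w$. We may take $\mu:=\alpha/6$, any $L\ge C+2\mu$ and any $q$ with continuous part $q^c$.

For all other $w$, the norm $\|u\|$ is bounded away from zero, while $F$, $u$ and $r$ are bounded. So the inequality holds for them as well if $L$ is large, uniformly for $q$ in a bounded set.

Let $L_0$ be such a constant for $q^0$. Since $\|u\|^2\le\|u\|_1$, **(A2)** holds for $\sigma\ge1+\|q^0\|_\infty+L_0$. Fix such a $\sigma$, and let $\Lambda$ consist of all $q\in\Pi$ with continuous part $q^c$. Then **(A3)** (a) holds for all large $L$.

For **(A3)** (b), let $\|e\|\le\varrho$ and let $w$ attain $\Phi(0,e)$. By (7), $F(w)+(q^c)^\top e\le v+C\|e\|^2$. The growth inequality for $q^0$ then gives $\mu r(w)^2\le(C+L_0)\|e\|^2$. With $C':=C+(C+L_0)/\mu$ and $\theta\ge1$, it follows that

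$$F(w)+p^\top u(w)+\theta r(w)^2\le v+(p^c-q^c)^\top e+C'\theta\|e\|^2 .$$

Choose $e:=-(p^c-q^c)/(2C'\theta)$. If $L$ is large, this is admissible for all $p\in\Pi$ and $\theta\ge L$. As $\operatorname{dist}(p,\Lambda)=\|p^c-q^c\|$, we obtain **(A3)** (b) with $\kappa=1/(4C')$.

(b) The function $\Phi$ is definable on the set where it is finite. By the $C^2$ cell decomposition theorem [5], this set is a finite union of cells on each of which $\Phi$ is of class $C^2$. Cells that are not open have measure zero. At every point of an open cell, part (a) applies to the perturbed problem. □

## B Proof of Lemma 4.1

*Proof* Write $s:=\|\bar x^i-x^*\|$.

(a) By (1), $2\tau d(w,\bar x^i)^2\le4\tau r(w)^2+8\tau s^2$. Now apply **(A3)** (b) with $\theta=4\tau$.

(b) Write $\hat u:=u(\hat w^i)$ and $\hat d:=d(\hat w^i,\bar x^i)$, and let $q\in\Lambda$. By (1) and $\tau\ge3L\ge2L+\mu$,

$$2\tau\hat d^2\ge\mu\hat d^2+(L+\tfrac\tau2)\|\hat u\|^2 .$$

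Together with **(A3)** (a) and the last inequality in (1), this gives

$$\Theta^i\ge v+\mu s^2+\tfrac\tau2\|\hat u\|^2+(p^i-q)^\top\hat u .$$

The projection onto $\Pi$ does not increase the distance to $q$. Hence,

$$\|p^{i+1}-q\|^2\le\|p^i-q\|^2+2\tau(p^i-q)^\top\hat u+\tau^2\|\hat u\|^2\le\|p^i-q\|^2-2\tau\big(v-\Theta^i+\mu s^2\big).$$

In a serious step, $\Theta^i\le\underline v^i\le v$. Using $\mu\le8\tau$ and part (a), we get

$$v-\Theta^i+\mu s^2\ge\frac\mu{8\tau}\big(v-\Theta^i+8\tau s^2\big)\ge\frac{\kappa\mu\,\delta_i^2}{32\tau^2}.$$

This proves (b).

(c) Let $k\le i$, and let $q$ be a point of $\Lambda$ nearest to $p^k$. By (b), $\|p^i-q\|\le\delta_k$, so $\|p^k-p^i\|\le2\delta_k$.

Group the blocks of $\tilde p$ by the slope vector from which they are taken. Then $\|\tilde p-p^i\|^2$ is at most the sum of $4\delta_k^2$ over the *distinct* vectors among $p^{i'},\dots,p^i$. By (b), this sum is at most $4\delta_{i'}^2\sum_{l\ge0}(1-\gamma)^l=4\delta_{i'}^2/\gamma$. □

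## C Proof of Lemma 4.3

*Proof* As iteration $i$ is linked, there are iterations $i=i_1>i_2>\dots>i_T$ such that $(i_t,t)$ and $(i_{t+1},t)$ have the same label for every $t<T$. Let $\ell_t$ be the first entry of this label. We define

$$w:=(w_1^{i_1},\dots,w_T^{i_T})\in S_1\times\dots\times S_T,\qquad \tilde p_t:=p_t^{i_{t+1}},$$

and abbreviate $u:=u(w)$ and $r:=r(w)$.

*Step 1: Joining the cuts.* Set $\theta_t:=f_t(w_t)+\mathfrak Q_{t+1}^{i_t}(x_t)$, so that $\theta_1=\underline v^i$ and $\theta_T=f_T(w_T)$. Fix $t<T$ and let $a:=a_t^{i_{t+1}}$.

The cut for $Q_{t+1}$ from iteration $i_{t+1}$ is part of $\mathfrak Q_{t+1}^{i_t}$. Since the approximations only increase, its constant is at least the optimal value of the corresponding forward problem. This value is $\theta_{t+1}-\tilde p_t^\top z_{t+1}+\rho\psi_a(z_{t+1})$. Therefore,

$$\theta_t\ge f_t(w_t)+\theta_{t+1}+\tilde p_t^\top u_t+\rho\big(\psi_a(z_{t+1})-\psi_a(x_t)\big).$$

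By Lemma 3.2 (a), $\|u_t\|^2\le2\psi_a(x_t)+2\psi_a(z_{t+1})$. The points $x_t$ and $x_t^{i_{t+1}}$ lie in the same cube, so Lemma 3.2 (b) and (6) give $\psi_a(x_t)\le6n\,4^{-\ell_t-m}$. Hence,

$$\psi_a(z_{t+1})-\psi_a(x_t)\ge\tfrac12\|u_t\|^2-12n\,4^{-\ell_t-m}.$$

We sum over $t$ and use $(\tilde p-p^i)^\top u\ge-\frac\rho4\|u\|^2-\frac1\rho\|\tilde p-p^i\|^2$. This yields

$$G^i(w)\le\underline v^i+\frac{\|\tilde p-p^i\|^2}\rho+12n\rho\,4^{-m}\sum_{t<T}4^{-\ell_t}. \tag{8}$$

*Step 2: Bounding the errors.* Let $H:=2^{-\nu_{i_T}}$. We claim that $H\le\max\{R,2r\}$.

This is clear if $\nu_{i_T}=\nu_i$. Otherwise, there is some $t$ with $\nu_{i_t}>\nu_{i_{t+1}}=\nu_{i_T}$. The second label entries $\min\{\ell_t,\nu_{i_t}\}$ and $\min\{\ell_t,\nu_{i_T}\}$ agree, which forces $\ell_t\le\nu_{i_T}$. In particular, $\ell_t<\nu_{i_t}+g$. The maximality of $\ell_t$ then gives

$$r\ge\|x_t-x_t^*\|_\infty>2^{-\ell_t-1}\ge H/2,$$

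which proves the claim.

Next, for every $t<T$, either $\ell_t=\nu_{i_t}+g$ and $2^{-\ell_t}\le H/\sqrt T$, or $2^{-\ell_t}<2\|x_t-x_t^*\|$. Thus,

$$\sum_{t<T}4^{-\ell_t}\le4r^2+H^2\le8r^2+R^2 .$$

By Lemma 4.1 (c) and $\delta_{i_T}\le\Delta H$, we also have $\|\tilde p-p^i\|^2\le4\Delta^2(4r^2+R^2)/\gamma$. Inserting both bounds into (8) and using (6), we obtain

$$G^i(w)\le\underline v^i+\frac\mu2r^2+\frac\mu{16}R^2. \tag{9}$$

*Step 3: Using quadratic growth.* Apply **(A3)** (a) with a point of $\Lambda$ nearest to $p^i$. For every $w'\in\mathcal M$, we get

$$G^i(w')\ge v+\mu r(w')^2-\delta_i\|u(w')\|+\frac\rho8\|u(w')\|^2\ge v+\mu r(w')^2-\frac\mu{16}R^2. \tag{10}$$

Here, we used $L\le\rho/8$ and $2\delta_i^2/\rho\le2\Delta^2R^2/\rho\le\mu R^2/16$.

Combining (9) with (10) for $w'=w$ gives

$$(v-\underline v^i)+\frac\mu2r^2\le\frac\mu8R^2 .$$

Both terms on the left are nonnegative. This proves the first assertion. With (9), it also gives $G^i(\bar w^i)\le G^i(w)\le\underline v^i+\frac{3\mu}{16}R^2$, which is the second. Finally, (10) for $w'=\bar w^i$ and $\underline v^i\le v$ yield $r(\bar w^i)^2\le R^2/4$. □

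## D Proof of Theorem 5.2

*Proof* We call $Q_2(x)-\phi(x)$ the *error* of a cut $\phi$ at $x$. A family of valid cuts is an $\varepsilon$-certificate if and only if, at every $x$, some member has error at most $\frac1{10}\|x-\xi\|^2+\varepsilon$. Note that $4^{-k^*-1}<\varepsilon\le4^{-k^*}$.

*Lower bound.* Some coordinate $j$ has at least $A/n$ digit changes at positions $k\le k^*$. Let $d_1d_2\dots$ be the digits of $\xi_j$.

For each $k\le k^*-4$ with $d_k\ne d_{k+1}$, let $I_k$ be the open dyadic interval with the digit prefix

$$d_1\cdots d_{k-1}\,d_{k+1}\,d_k .$$

Its half-length is $h:=2^{-k-2}$. It is adjacent to the interval with prefix $d_1\cdots d_{k+1}$, so its midpoint is within $3h$ of $\xi_j$.

Let $x$ be obtained from $\xi$ by moving coordinate $j$ to this midpoint. Some cut $\phi$ of the certificate has error at most $\frac9{10}h^2+\frac1{16}h^2<h^2$ at $x$. A valid cut that is affine in coordinate $j$ on $I_k$ has error at least $h^2$ at $x$. Therefore, the chain of $\phi_j$ from Lemma 3.1 contains a point of $I_k$.

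Let $k'\ge k+2$ be another such position. The points of $I_{k'}$ have the digits $d_kd_{k+1}$ in positions $k$ and $k+1$, whereas the points of $I_k$ have $d_{k+1}d_k$. One of these pairs is $01$ and the other is $10$. So no chain meets both intervals, whatever its precision. Taking all positions of the more frequent parity gives at least $(A/n-4)/2$ different cuts.

*Upper bound.* We first construct univariate cuts and then combine them.

Given a chain of digit sequences, truncate its members to $K$ digits and extend the resulting grid points to a maximal chain $0=s_0<\dots<s_K=1$. Interpolate $-(s-\xi_j)^2$ linearly at these points. By concavity and Lemma 3.1, this is a valid univariate projected cut. Its error on $[s_l,s_{l+1}]$ is $(s-s_l)(s_{l+1}-s)$.

Suppose that the original chain has members with values $s'\le s\le s''$. Their grid points are within $2^{-K}$ of $s'$ and $s''$. Either $s$ lies between these grid points or it is within $2^{-K}$ of one of them. In both cases, the error at $s$ is at most

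$$(s-s')(s''-s)+2^{1-K}. \tag{11}$$

Now fix an integer $m$ with $2^m-1\ge640n$. Let $o\in[0,1)$ be a multiple of $2^{-a}$ for an integer $a\ge0$, and let $D$ be the word of its first $a$ digits. For each word $P\in\{0,1\}^m$ and each residue modulo $m$, consider the sequences

$$D\,000\cdots\qquad\text{and}\qquad D\,0^l\,PPP\cdots\quad(l\ge0\text{ in this residue class}).$$

They form a chain, because increasing $l$ by $m$ replaces the first block $P$ by zeros. Reading $P$ as an integer, their values are $o$ and $o+2^{-a-l}P/(2^m-1)$.

Given $s\in(o,o+2^{-a}]$, choose $l\ge0$ with $2^{-a-l-1}<s-o\le2^{-a-l}$. Then choose the least $P$ whose value $s''$ is at least $s$. We have $s''-s\le2(s-o)/(2^m-1)$. By (11) with $s'=o$, one of the $m2^m$ cuts has error at most

$$\frac{2(s-o)^2}{2^m-1}+2^{1-K} \tag{12}$$

at $s$. This also holds for $s=o$. Complementing all digits treats the points to the left of $o$. Thus, for every multiple $o\in[0,1]$ of $2^{-a}$, at most $2m2^m$ cuts achieve (12) at all $s\in[0,1]$ with $|s-o|\le2^{-a}$.

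For $1\le k\le k^*$, let $a_j(k)\le k-1$ be the least $a\ge0$ such that digits $a+1,\dots,k$ of $\xi_j$ coincide. Consider the dyadic interval given by the first $a_j(k)$ digits of $\xi_j$. Let $o_j(k)$ be its left endpoint if the coinciding digits are 0, and its right endpoint otherwise. Then $|\xi_j-o_j(k)|\le2^{-k}$. For $k=0$, we use the data of $k=1$.

The tuple $(a_j(k),o_j(k))_j$ changes from $k$ to $k+1$ only at a digit change, so it takes at most $A+1$ values. For each value, we form all sums of one univariate cut per coordinate. This gives at most $(A+1)(2m2^m)^n$ valid projected cuts. We choose $K$ with $2^{1-K}\le4^{-k^*}/(80n)$.

Given $x$, let $k\in\{0,\dots,k^*\}$ be maximal with $\|x-\xi\|_\infty\le2^{-k}$. Then $|x_j-o_j(k)|\le\min\{2^{1-k},2^{-a_j(k)}\}$ for all $j$. By (12), one of our cuts has error at most

$$n\Big(\frac{8\cdot4^{-k}}{640n}+\frac{4^{-k}}{80n}\Big)=\frac{4^{-k}}{40}$$

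at $x$. This is at most $\frac1{10}\|x-\xi\|^2$ if $k<k^*$, and at most $\varepsilon$ if $k=k^*$. Hence, the cuts form an $\varepsilon$-certificate, and we may take $c_n=(2m2^m)^n$. □
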